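# When does a correct online model of word phonotactics exist? A computability dichotomy within Optimality Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

An online model of the acquisition of phonotactics in Optimality Theory (OT) holds one ranking at a time and changes it only after an error. Magri (2011) asked which restrictions on feature interaction allow such a model to be correct. This paper answers the question for words of unbounded length. The framework is his: partial binary features, identity faithfulness, and simple and binary markedness constraints, the latter applying within a segment or across adjacent segments. Fix a set of the four plausible patterns of interaction and a bound on the number of interactions per feature. A computable model that takes the typology as input and is always correct exists exactly when the bound is at most two or the only pattern is the ban on doubly marked combinations. In every other case, unlimited time, memory and randomization do not help, and it is undecidable whether two rankings generate the same language.

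**Keywords:** Language Acquisition; Phonotactics; Optimality Theory; Online algorithms; Computability.

## Description of the model

A child exposed to vowel harmony hears finitely many words and acquires a restriction on words of any length. Nobody tells her which words are illicit. Within OT (Prince & Smolensky, 2004), she is usually modeled as an *online* learner, who holds a ranking of the constraints and revises it when it excludes a word she has heard (Tesar & Smolensky, 1998; Boersma, 1997). If her ranking ever licenses the whole target language and something more, no word will prompt her to revise it.

Magri (2011) proposed to study this danger in terms of the *amount* and the *mode* of interaction among phonological features. His re-ranking rule is correct on forms of a fixed size when each feature enters at most one interaction, of a plausible kind. Later work treats languages for which the relative ranking of the faithfulness constraints is irrelevant (Magri, 2013b) and refines the choice of losers (Magri & Kager, 2015). For arbitrary finite tableaux, finding a most restrictive ranking is NP-hard (Magri, 2013a). But with finitely many forms, exhaustive search always yields a correct model, so only efficiency and simplicity are at stake. I show that for words the very existence of a correct model is at stake, and I locate the boundary.

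Start from $N$ partial binary features and an inventory of *segment types*. A type is a nonempty set of features, namely those defined for it. A *segment* is a type with a value 0 or 1 for each of its features, and a *word* is a nonempty string of segments. The string of types of a word is its *skeleton*. A *node* is a pair $(p,f)$ such that feature $f$ is defined at position $p$. The candidates for a word $\mathbf x$ are all the words $\mathbf y$ with the same skeleton. The constraints are those of Magri (2011), with violations summed over the word.

(1) a. For each feature $f$, the faithfulness constraint $F_f$ counts the $f$-nodes where $\mathbf x$ and $\mathbf y$ differ.

  b. For each feature $f$, the simple markedness constraint $M_f$ counts the $f$-nodes where $\mathbf y$ is 1.

  c. A *binary markedness constraint* (BMC) has two features $f,g$, an *offset* $\delta\in\{-1,0,1\}$ and a *pattern* $\mu\subseteq\{0,1\}^2$, with $f\ne g$ if $\delta=0$. It counts the pairs of nodes $(p,f),(p+\delta,g)$ whose values in $\mathbf y$ form a pair in $\mu$.

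A *typology* is given by its features, types and BMCs. One candidate *beats* another if it has fewer violations of the top ranked constraint that distinguishes them. A word $\mathbf x$ is *licit* under a ranking $\rho$ if no candidate beats $\mathbf x$ on input $\mathbf x$. The licit words form the *language* $L(\rho)$.

The mode of interaction is the set of patterns used. Among the patterns that Magri deems plausible, four depend on both features, up to exchanging the two.

(2) a. $\{\langle1,1\rangle\}$: doubly marked

  b. $\{\langle1,0\rangle\}$: implicational, written $f\to g$

  c. $\{\langle0,1\rangle,\langle1,0\rangle\}$: agreement

  d. $\{\langle0,0\rangle,\langle1,1\rangle\}$: OCP

To measure the amount of interaction, say that the BMC in (1c) makes $(g,\delta)$ a *neighbor* of $f$ and $(f,-\delta)$ a neighbor of $g$. The *degree* of a typology is the largest number of neighbors of a feature. Let $\mathcal T(\Gamma,d)$ be the class of typologies with patterns in $\Gamma$ and degree at most $d$.

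To illustrate, take two features defined on all segments. Let $A$ require $f$ to agree across adjacent segments, and let $A'$ require $f$ to agree with $g$ within a segment. This typology has degree 3.

(3) $F_g\gg A\gg A'\gg F_f\gg M_f\gg M_g$

Under (3), a word is licit iff $f$ is constant and matches $g$ on at least half of the segments. This is a phonotactic version of "majority rule" (Lombardi, 1999; Baković, 2000).

An *online model* receives a description of the typology and then a stream of words. It may compute and store whatever it likes, subject only to (4).

(4) a. At each time, it holds one ranking.

  b. It changes that ranking only when the current word is illicit under it.

A *presentation* of a language is a stream that contains all of its words and no others. The model is *correct* on a typology if, on every presentation of every language $L$ of the typology, it eventually settles on a ranking that generates $L$.

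**Theorem 1** *Let $\Gamma$ be a nonempty set of patterns from (2) and let $d\in\{1,2,\dots,\infty\}$. The following are equivalent.*

*(a) Either $d\le2$, or $\Gamma$ contains only the doubly marked pattern.*

*(b) Some computable online model is correct on every typology in $\mathcal T(\Gamma,d)$.*

*(c) It is decidable whether two rankings of a given typology in $\mathcal T(\Gamma,d)$ generate the same language.* ■

Thus agreement constraints alone, at most three per feature, defeat every computable model of the form (4). The positive half of the theorem concerns existence only: its model is neither efficient nor gradual. The negative half uses partial features and artificial constraint sets, although each constraint has a standard shape.

It is known that counting violations takes OT beyond finite-state power (Frank & Satta, 1998; Lamont, 2021). Generation can be PSPACE-complete (Hao, 2024), or uncomputable once lexical insertion is allowed (Lamont, n.d.). Here every candidate set is finite and every language is decidable, and the difficulty lies in comparing languages. The closest mathematical precedents are the undecidability of equivalence for min-plus automata (Krob, 1994) and Angluin's (1980) proof that learners obeying (4b) are weaker than unrestricted ones. The diagonal argument below is in the spirit of hers. The main work is to carry it out in a full factorial typology, where the learner may choose any ranking at all.

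## Correctness

This section shows that (a) entails (b) and (c). Say that a markedness constraint $C$ *eliminates* $\mathbf x$ *after* a set $P$ of constraints if some candidate ties with $\mathbf x$ on every constraint in $P$ and has fewer violations of $C$. Tying on $F_f$ means coinciding with $\mathbf x$ on all $f$-nodes. Enlarging $P$ can only prevent elimination.

Join two nodes of a skeleton by an *edge* if some BMC applies to them. Licitness makes sense for an assignment of values to any connected *component* of this graph, by counting violations only there. Parts (b) and (c) of the following fact are familiar; compare Magri (2018) and Magri (2011).

**Fact 1** *Under any ranking: (a) a word is licit iff no markedness constraint eliminates it after the constraints ranked above that constraint; (b) every optimal candidate for any input is licit; (c) a word is licit iff its restriction to each component is licit.* ■

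*Proof.* Part (a) holds because no faithfulness constraint can prefer another candidate to the faithful one.

For (b), let $\mathbf y$ be optimal for $\mathbf x$, and suppose that $C$ eliminates $\mathbf y$ through $\mathbf z$. Then $\mathbf z$ and $\mathbf y$ coincide on the features whose faithfulness constraints outrank $C$, and tie on the markedness constraints above $C$. So $\mathbf z$ beats $\mathbf y$ on input $\mathbf x$ too, a contradiction.

For (c), violations add up over components, and the lexicographic order is compatible with addition. A candidate that beats $\mathbf x$ therefore does so on some component. Conversely, an improvement on one component extends to the word by leaving the rest unchanged. □

The next fact is identification by enumeration (Gold, 1967).

**Fact 2** *If inclusion between languages is decidable for a class of typologies, then some computable online model is correct on that class.* ■

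*Proof.* List the rankings so that $\rho$ precedes $\rho'$ whenever $L(\rho)\subsetneq L(\rho')$. Hold the first ranking that licenses all the words heard so far. This obeys (4). On a presentation of $L$, the model settles on the first $\rho$ with $L(\rho)\supseteq L$. If the inclusion were strict, a ranking that generates $L$ would come earlier. □

It remains to decide inclusion in the two cases listed in (a).

**Fact 3** *Inclusion is decidable for typologies whose BMCs are all doubly marked.* ■

*Proof.* Call a markedness constraint *active* if it outranks $F_f$ for at least one of its features $f$. An inactive constraint eliminates nothing. Suppose that $\mathbf x$ violates an active constraint $C\gg F_f$, and set the $f$-node of one violation to 0. This improves $C$ and worsens only $F_f$, so $\mathbf x$ is illicit.

Hence the licit words are those that satisfy the active constraints. A word is thus licit iff its substrings of length at most 2 are, and inclusion can be checked on words of that length. □

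**Fact 4** *Inclusion is decidable for typologies of degree at most 2, whatever their patterns.* ■

*Proof.* I use two classical results. The vectors of letter counts of a regular language form an effectively semilinear set (Parikh, 1966). Such sets are effectively definable in Presburger arithmetic, which is decidable (see Ginsburg & Spanier, 1966).

Every component has a licit assignment, by the argument for Fact 1b. By Fact 1c, $L(\rho)\not\subseteq L(\rho')$ thus holds iff some component of some skeleton has an assignment licit under $\rho$ but not under $\rho'$.

With degree at most 2, the neighbor relation arranges the features into paths and cycles, where a cycle may have length 1 or 2. Over a path, or a cycle whose offsets sum to zero, each component has at most $N$ nodes. It then already occurs in a skeleton of length at most $N$, and these skeletons can be inspected directly.

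Now orient a cycle whose offsets have a nonzero sum. A component over it is a path of nodes that winds around the cycle. It is characterized by its first feature and its number $\ell$ of nodes. Fix the first feature. A finite automaton can check that a marked set of nodes in a skeleton is such a component, by remembering how the nodes of the last segment are connected so far. The set $R$ of lengths $\ell$ that occur is therefore effectively semilinear.

An assignment to the component is a binary string $\mathbf x$ of length $\ell$. Let $F_g$ be the highest faithfulness constraint under $\rho$ for a feature of the cycle. A candidate that beats $\mathbf x$ either does so above $F_g$ or ties with $\mathbf x$ on $F_g$. So $\mathbf x$ is licit under $\rho$ iff both conditions in (5) hold.

(5) a. No assignment of length $\ell$ beats $\mathbf x$ on the markedness constraints above $F_g$.

  b. No assignment that coincides with $\mathbf x$ on the $g$-nodes beats $\mathbf x$.

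The $g$-nodes cut the component into stretches of fewer than $N$ nodes, and changes to different stretches contribute additively. In (5b) it thus suffices to change one stretch. Hence (5b) defines a regular set of strings.

Pair each string with $(\ell,\mathbf v)$, where $\mathbf v$ lists its markedness violations. These are counted on single and adjacent nodes, so any regular set of strings yields an effectively semilinear set of pairs. Let $V$ come from all strings, $V_1$ from those that satisfy (5b) for $\rho$, and $V_2$ from those that satisfy it for $\rho$ but not for $\rho'$. By quantifying over $V$, condition (5a) becomes a Presburger formula $\mathrm{Min}_\rho(\ell,\mathbf v)$. Inclusion fails on one of these components iff some $(\ell,\mathbf v)$ satisfies (6).

(6) $\ell\in R\ \wedge\ \mathrm{Min}_\rho(\ell,\mathbf v)\ \wedge\ \big[(\ell,\mathbf v)\in V_2\ \vee\ \big((\ell,\mathbf v)\in V_1\wedge\neg\mathrm{Min}_{\rho'}(\ell,\mathbf v)\big)\big]$

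This is decidable, and there are finitely many cycles and first features to try. □

## Uncomputability

If condition (a) of Theorem 1 fails, the class contains $\mathcal T(\{\mu\},3)$, where $\mu$ is the implicational, agreement or OCP pattern. Fix such a $\mu$ for the rest of the paper.

A *program* has finitely many states, among them an initial and a final one, and a register that holds a natural number. Each of its finitely many transitions carries a label $(m,c,m',c')$ of natural numbers. The transition can take the register from $mk+c$ to $m'k+c'$, for any $k\ge0$. The program *succeeds* if it can go from the initial state with value 1 to the final state with value 0.

From any Turing machine and input, one can compute a two-counter machine that halts from empty counters iff the Turing machine halts (Minsky, 1967). A program simulates counters $i,j$ by the value $2^i3^j$, as in (7).

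(7) a. Increments: $(1,0,2,0)$ and $(1,0,3,0)$.

  b. Decrements: $(2,0,1,0)$ and $(3,0,1,0)$.

  c. Zero tests: $(2,1,2,1)$ for $i$; $(3,1,3,1)$ and $(3,2,3,2)$ for $j$.

  d. From the halting state to the final state: $(1,0,0,0)$.

Any halting question can therefore be turned effectively into the question whether a program succeeds.

The next two facts are proved in the Appendix. The idea behind the first is that a majority vote as in (3) leaves a feature free exactly when the vote is tied. A word can hold a chain of votes that are all tied exactly when it records a successful computation. Only on such a word does the ranking of two designated faithfulness constraints become visible.

**Fact 5** *From two programs $P_a,P_b$, one can compute a typology in $\mathcal T(\{\mu\},3)$ and two rankings $\rho_a,\rho_b$ such that $L(\rho_a)\not\subseteq L(\rho_b)$ iff $P_a$ succeeds, and $L(\rho_b)\not\subseteq L(\rho_a)$ iff $P_b$ succeeds.* ■

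A learner might hope to avoid choosing between $\rho_a$ and $\rho_b$ by holding some third ranking. The typology is built so that short words exclude this. Let $L^*=L(\rho_a)\cap L(\rho_b)$. Call a ranking *adequate* if its language agrees with $L^*$ on all words of length at most 2. Adequacy is decidable.

**Fact 6** *In the typology of Fact 5, one can compute from any adequate ranking $\rho$ a letter $\gamma(\rho)\in\{a,b\}$ such that $L(\rho)\supseteq L(\rho_{\gamma(\rho)})$.* ■

Theorem 1 now follows. Take a program $P_b$ that does not succeed. Then $L(\rho_a)=L(\rho_b)$ iff $P_a$ does not succeed, so (c) fails.

Suppose next that a computable online model is correct on $\mathcal T(\{\mu\},3)$. Given the code $e$ of a Turing machine, build programs $P_a$ and $P_b$ that succeed iff that machine, on input $e$, outputs $a$ and $b$ respectively. At most one succeeds. By Fact 5, $L^*$ is then one of $L(\rho_a)$ and $L(\rho_b)$, and thus a language of the typology.

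Feed the model the words of $L^*$ in order of length. As the model is correct, it eventually holds an adequate ranking $\rho$. Output $\gamma(\rho)$ for the first such $\rho$. This procedure halts on every $e$. Run it on its own code, and suppose by symmetry that the output is $a$. Then $P_a$ succeeds and $P_b$ does not, so Facts 5 and 6 give (8).

(8) $L^*=L(\rho_b)\subsetneq L(\rho_a)\subseteq L(\rho)$

By (4b), the model keeps $\rho$ forever, although $\rho$ does not generate the target. This contradiction shows that (b) fails. □

In these cases there is no computable bound on the length of the words needed to tell the languages of a typology apart, as such a bound would decide (c). The argument also covers ranking vectors with ties, provided an update requires some refinement to reject the current word and correctness is demanded of all refinements: wait until all refinements are adequate.

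Two ways out suggest themselves. One is to let the model guess. The other is to fix one universal typology, for which a correct model does exist, because the finite list in Fact 2 can be built into it. The next theorem limits both.

**Theorem 2** *Let $\mu$ be the implicational, agreement or OCP pattern.*

*(a) For every computable randomized online model and every $\varepsilon>0$, there are a typology in $\mathcal T(\{\mu\},3)$ and a presentation of one of its languages on which the model settles on a correct ranking with probability less than $\varepsilon$.*

*(b) For every sound, recursively axiomatized theory that can express correctness, there is a single typology in $\mathcal T(\{\mu\},3)$ on which the theory proves no computable deterministic online model correct.* ■

*Proof.* By the recursion theorem (Rogers, 1967), a machine $D$ that prints letters from $\{a,b\}$ may use a typology computed from its own code.

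For (a), take the disjoint union of $\lceil4/\varepsilon\rceil$ typologies from Fact 5. In the $i$th copy, $P_a$ succeeds iff the $i$th letter printed by $D$ is $a$, and likewise for $P_b$. No edge joins segments of different copies. By Fact 1c, Facts 5 and 6 apply to each copy separately, and the languages $L^*$ of the copies combine into one decidable language of the union. Present it in order of length.

The machine $D$ simulates the model on all sequences of coin tosses. It enumerates the finite runs that end upon first reaching an adequate ranking. These runs are disjoint events, and none of them ever changes its ranking again. Whenever the enumerated runs that are not yet *marked* have total probability at least $\varepsilon/2$, the machine prints its next letter, say the $i$th. It chooses a letter that $\gamma$ assigns in copy $i$ to at least half of that probability, and marks the corresponding runs.

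Marked runs fail, as in (8). Each letter marks probability at least $\varepsilon/4$, so there are enough copies. After the last letter, if any, the unmarked enumerated runs never reach probability $\varepsilon/2$. Every successful run extends one of them, so the probability of success is at most $\varepsilon/2$.

For (b), use one copy. Let $D$ search for a proof that some model is correct on this typology. If it finds one, it runs that model on $L^*$ up to the first adequate ranking $\rho$, which exists by soundness, and prints $\gamma(\rho)$. The model then fails as in (8), contradicting soundness. So there is no such proof. □

The obstacle lies in the two conditions (4) taken together. Without (4a), a learner can keep all the rankings that license the data and accept a word iff they all do. Without (4b), it can hold at time $t$ the first such ranking with the fewest licit words of length at most $t$. Both of these standard learners are computable and identify the target in every typology, because the surviving rankings are eventually those whose languages contain it. A general and correct account of word phonotactics in this framework must therefore let the child hold something other than a single ranking, or let her change her mind without having made an error.

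## Appendix: proof of Facts 5 and 6

**Building blocks.** A *rigid edge* between two features is a single BMC if $\mu$ is agreement or OCP, and a pair of opposite implications if $\mu$ is implicational. When it is satisfied, either value determines the other, and complementing both keeps it satisfied. A path of an even number of rigid edges enforces equality of its ends.

A *comparator* on features $u,v$ consists of a *main* BMC and possibly some *auxiliary* ones, all of offset 0, as in (9). The features $w,w'$ are new.

(9) a. Agreement: the main BMC is on $u,v$.

  b. OCP: an auxiliary BMC is on $u,w$ and the main one on $w,v$.

  c. Implicational: the auxiliary BMCs are $u\to w$, $v\to w$, $w'\to u$, $w'\to v$, and the main one is $w\to w'$.

For any values of $u,v$, the auxiliary BMCs can be satisfied. Subject to them, the least possible violation of the main BMC is $[u\ne v]$, that is, 1 if the values differ and 0 otherwise.

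**Traces.** A *trace* of $P_a$ is a string (10a), where $B_1,\dots,B_T$ correspond to the transitions along a path from the initial to the final state. A transition labeled $(m,c,m',c')$ contributes a block (10b), with any $k\ge0$. Traces of $P_b$ begin with $b$ instead.

(10) a. $a\ {+}^3\ B_1\cdots B_T\ \dashv$

  b. $\diamond\ {-}^{3c}\,{+}^{3c'}\,\big({-}^{3m}\,{+}^{3m'}\big)^k$

Count the initial $a\,{+}^3$ as block $B_0$, and include $\dashv$ in the last block. Let $3n_j$ be the number of plus signs in $B_j$. Let $3n'_j$ be the number of minus signs in $B_{j+1}$, with $n'_T=0$. Thus $n_j$ is the value written by step $j$ and $n'_j$ the value read by the next step. A program succeeds iff it has a *balanced* trace, one with $n_j=n'_j$ for all $j$.

The traces of the two programs form a regular language. Take an automaton for it without useless states and call its transitions *tiles*. Each tile bears a letter, and $t'$ is a *successor* of $t$ if it starts in the state where $t$ ends. Tiles lettered $a$ or $b$ have no predecessors, and those lettered $\dashv$ have no successors. The successor paths from the former to the latter spell exactly the traces.

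**The core.** Each tile becomes a segment type. It has a private feature, which distinguishes it from other types, and the shared features $r,r',h,h'$. Tiles lettered $+$, $-$ or $\diamond$ share the features of a comparator on $u,v$, with main BMC $K$. Tiles lettered $\dashv$ share those of a comparator on $u',v'$, with main BMC $\Omega$. Tiles lettered $a$ or $b$ have a feature of that name.

A *wire* inside a tile is a path of two rigid edges through a new feature defined only on that tile. A wire from a tile $t$ to a successor $t'$ is a path of four rigid edges through three new features. The first two are defined only on $t$ and the third only on $t'$. Its third edge has offset 1, and all other edges of wires have offset 0. Such a wire enforces equality where $t'$ follows $t$, and imposes nothing on its ends elsewhere. Install the wires listed in (11).

(11)

| Place | Wires |
|---|---|
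| tile $+$ | $u\sim h$, $v\sim r$ |
| tile $-$ | $u\sim h'$, $v\sim r'$ |
| tile $\diamond$ | $u\sim h$, $v\sim h'$ |
| tile $a$ (or $b$) | $a\sim h$ (or $b\sim h$) |
| tile $\dashv$ | $u'\sim h$, $v'\sim r$ |
| from a tile to a successor lettered $\diamond$ | $r\sim r$, $r'\sim r'$, $h\sim h'$ |
| from a tile to any other successor | $r\sim r$, $r'\sim r'$, $h\sim h$, $h'\sim h'$ |

To lower the degree, replace each feature $f$ that has neighbors by a tree of features, all defined where $f$ was. One leaf keeps the name $f$. There is one more leaf for each neighbor, and each BMC is moved to the two corresponding leaves. Choose the tree with all inner vertices of degree 3, and then subdivide each of its edges into four rigid edges of offset 0. When these are satisfied, all leaves have the same value.

The result is the *core*. It has degree at most 3, and only the branch points of the trees have three neighbors. Call the two ends of an edge of nonzero offset *ports*.

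**Probes.** Further types will let short words reveal the ranking. Add features $s,s',q,q'$ and a rigid edge of offset 0 between $a$ and $b$. A *probe* is one of the paths in (12). Here $K$ and $\Omega$ stand for the edges that carry them, and the dots stand for *leads*, which are paths of rigid edges of offset 0 through features outside the core.

(12) a. $s\cdots\pi\cdots s'$, for each core edge other than $K$ and $\Omega$

  b. $q\cdots K\cdots q'$

  c. $r\cdots K\cdots r'$, and $s\cdots K\cdots s'$, and $q\cdots\Omega\cdots q'$

  d. $a - b\cdots\Omega\cdots r$

In (12a), $\pi$ is the core edge itself, prolonged by one more tree edge if it ends at a branch point. So no lead ends at a branch point.

Number the probes $1,\dots,J$. For each feature $f$ at which some lead ends, add a path of rigid edges $f,f^1,\dots,f^J$. In the $j$th probe, the lead from $f$ to $g$ runs through $f^1,\dots,f^j$, then through a new feature of its own, and then through $g^j,\dots,g^1$. All leads together give $f$ just one new neighbor, and each $f^j$ has at most three. The features $a$ and $b$ had at most one neighbor in the core. The degree therefore remains at most 3.

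Each probe becomes a type whose features are exactly those on its path. If $\pi$ has nonzero offset, the probe instead becomes two consecutive types, split at $\pi$. In either case, the graph of its skeleton is exactly the displayed path. Finally, add as types all subpaths of (12c) and (12d) that contain neither $a$ nor $b$, and all singletons $\{f\}$. This completes the typology.

Two properties of the types other than tiles can be read off the construction.

(13) a. Each is a path or a single node, with at most one port.

  b. If it has a port, it is a singleton or belongs to a probe (12a) all of whose edges are rigid. It then contains neither $a$ nor $b$ nor the edge $\Omega$.

Cut a word between any two adjacent segments that no edge joins, and call the parts *pieces*. By Fact 1c, a word is licit iff its pieces are. By (13a), a segment that is not a tile can only stand at the end of a piece, and forms a piece by itself if it has no port. Adjacent tiles within a piece are successors.

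**The two rankings.** Call all BMCs other than $K$ and $\Omega$ *hard*. Let $\rho_a$ refine (14), and let $\rho_b$ be obtained from it by exchanging $F_a$ and $F_b$.

(14) hard BMCs $\gg F_r,F_{r'},F_s,F_{s'}\gg K\gg F_q,F_{q'}\gg F_a\gg\Omega\gg F_b\gg$ other $F_f\gg$ all $M_f$

The hard BMCs can be jointly satisfied on every skeleton. For the agreement and implicational patterns, set all nodes to 0. For OCP, the hard edges of the core form a bipartite graph, because wires and paths between leaves have even length. This gives values for the tiles, and these extend along the other segments by (13a). Hence every word licit under $\rho_a$ or $\rho_b$ satisfies all hard BMCs.

*Proof of Fact 5.* Consider first a successor path of tiles that spells a trace, with values that satisfy the hard BMCs. The features $r$ and $r'$ are constant, and I use the same letters for their values. The feature $h$ in $B_j$ and the feature $h'$ in $B_{j+1}$ share one value $z_j$. The initial feature $a$ or $b$ has value $z_0$. The values $r,r',z_0,\dots,z_T$ can be chosen freely. Given them, the least violation of $\Omega$ is $[z_T\ne r]$, and the least number of violations of $K$ is (15).

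(15) $\displaystyle\sum_{j=0}^T c_j(z_j)+\sum_{j=1}^T[z_{j-1}\ne z_j]$, where $c_j(z)=3n_j[z\ne r]+3n'_j[z\ne r']$

Fix $r,r'$. Suppose that some $c_j$ is not constant, and take the least such $j$. Its two values differ by at least 3, while $z_j$ affects the second sum by at most 2. So every minimizer of (15) gives $z_j$ the cheaper value. Every minimizer also has $z_0=\dots=z_j$, since the earlier $c_i$ are constant. Thus all minimizers agree on $z_0$.

Since $n_0=1$, all the $c_j$ are constant iff $r\ne r'$ and the trace is balanced. In that case, the minimizers are the two assignments with $z_0=\dots=z_T$.

Now suppose that $P_a$ has a balanced trace. Set $r=0$, $r'=1$ and all $z_j=1$, with optimal values in the comparators. No hard BMC eliminates this word, and neither does $K$. Under $\rho_a$, any candidate that ties with it down to $F_a$ is a minimizer with $z_0=1$, and so violates $\Omega$ too. The word is therefore licit under $\rho_a$. Under $\rho_b$, it is beaten by the minimizer with all $z_j=0$.

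Conversely, let a piece $\mathbf x$ be licit under $\rho_a$ but not under $\rho_b$. The only markedness constraint with different sets of constraints above it in the two rankings is $\Omega$. So $\Omega$ eliminates $\mathbf x$ under $\rho_b$, through a candidate $\mathbf y$ that differs from $\mathbf x$ on an $a$-node. The piece thus contains both an $a$-node and the edge $\Omega$. By (13), it is either the probe (12d) or a path of tiles that spells a trace of $P_a$.

The former is impossible, as $\mathbf x$ and $\mathbf y$ would coincide on $b$ and both satisfy the rigid edge between $a$ and $b$. In the latter case, $\mathbf x$ and $\mathbf y$ minimize (15) for the same $r,r'$ and differ on $z_0$. So the trace is balanced, and $P_a$ succeeds. The argument for $P_b$ is symmetric. □

This proof also shows that $L(\rho_a)$, $L(\rho_b)$ and $L^*$ agree on words of length at most 2, since traces are longer.

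From now on, let $\rho$ be adequate. On the singleton type $\{f\}$, the value 1 is licit under (14) and hence under $\rho$. So $\rho$ ranks $F_f$ above $M_f$, for every $f$. Consequently, $M_f$ is never the top constraint that distinguishes a faithful candidate from another one.

Call a probe or a subpath type *clean* if all of its words in $L^*$ satisfy every BMC. By adequacy, the same then holds for its words in $L(\rho)$. The probes (12a) are clean, since they carry only hard BMCs.

**Fact 7** *Let $C$ be a BMC on one edge of a clean path whose other edges are rigid. Then $\rho$ ranks $C$ above the faithfulness constraint of at least one end of the path.* ■

*Proof.* Choose $\mathbf x$ that violates $C$ and no other BMC, and let $\mathbf y$ be optimal for $\mathbf x$ under $\rho$. By Fact 1b, $\mathbf y$ satisfies every BMC. The rigid edges determine all values from the two ends, so $\mathbf y$ differs from $\mathbf x$ at one end at least. The top constraint that distinguishes them prefers $\mathbf y$. It is not a faithfulness constraint, a simple markedness constraint, or a BMC other than $C$. So it is $C$, which thus outranks the faithfulness constraint of that end. □

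*Proof of Fact 6.* Consider a path from (12b–d), or a subpath type, that contains the edge $C\in\{K,\Omega\}$. This edge divides the path into two *sides*. Take a word on it that violates $C$ and no other BMC. The other candidates that satisfy the hard BMCs arise by complementing one or both sides. Complementing exactly one side removes the violation. So the word is licit under $\rho_a$ or $\rho_b$ iff each side has a feature whose faithfulness constraint outranks $C$ in that ranking. By (14), this yields (16).

(16) a. The probe (12b) is clean.

  b. The proper subpaths of (12c–d) that contain $C$ but neither $a$ nor $b$ are clean.

  c. Each probe in (12c–d) has a word in $L^*$ that violates $C$ and no other BMC.

A word as in (16c) is licit under $\rho$, so it beats the candidate obtained by complementing either side. Hence there are features $f,f'$, one on each side, whose faithfulness constraints outrank $C$ in $\rho$. By Fact 7, the path from $f$ to $f'$ is not one of those in (16b). For the probes (12c), $f$ and $f'$ are therefore the two ends. For (12d), one of them is $a$ or $b$. Thus $\rho$ satisfies (17).

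(17) a. $F_r,F_{r'},F_s,F_{s'}\gg K$

  b. $F_q,F_{q'}\gg\Omega$

  c. $F_a\gg\Omega$ or $F_b\gg\Omega$

By Fact 7 and (16a), $K$ outranks $F_q$ or $F_{q'}$, so $K\gg\Omega$. By Fact 7 applied to (12a), every hard BMC of the core outranks $F_s$ or $F_{s'}$, and hence $K$. The same holds for every BMC of a probe that has a port, because all edges of such a probe are rigid.

Let $\gamma(\rho)=a$ if $F_a\gg\Omega$ in $\rho$, and $\gamma(\rho)=b$ otherwise. By (17c) and symmetry, it suffices to treat the first case. Let $\mathbf x$ be a piece licit under $\rho_a$. If it is a single segment, it is licit under $\rho$ by adequacy.

Otherwise, $\mathbf x$ consists of tiles and segments with ports. Among the constraints that can be violated on its skeleton, all those above $K$ in $\rho_a$ have just been shown to be above $K$ in $\rho$. The same holds for $\Omega$. So neither $K$ nor $\Omega$ eliminates $\mathbf x$ under $\rho$. No hard BMC does, because $\mathbf x$ satisfies them all. No $M_f$ does, because $F_f\gg M_f$. By Fact 1a, $\mathbf x$ is licit under $\rho$. Hence $L(\rho)\supseteq L(\rho_a)$. □

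## References

Angluin, D. (1980). "Inductive inference of formal languages from positive data". *Information and Control*, *45*, 117–135.

Baković, E. (2000). *Harmony, Dominance and Control*. Doctoral dissertation, Rutgers University.

Boersma, P. (1997). "How we learn variation, optionality and probability". *IFA Proceedings*, *21*, 43–58.

Frank, R., & Satta, G. (1998). "Optimality Theory and the generative complexity of constraint violability". *Computational Linguistics*, *24*, 307–315.

Ginsburg, S., & Spanier, E. H. (1966). "Semigroups, Presburger formulas, and languages". *Pacific Journal of Mathematics*, *16*, 285–296.

Gold, E. M. (1967). "Language identification in the limit". *Information and Control*, *10*, 447–474.

Hao, S. (2024). "Universal generation for Optimality Theory is PSPACE-complete". *Computational Linguistics*, *50*, 83–117.

Krob, D. (1994). "The equality problem for rational series with multiplicities in the tropical semiring is undecidable". *International Journal of Algebra and Computation*, *4*, 405–425.

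Lamont, A. (2021). "Optimality Theory implements complex functions with simple constraints". *Phonology*, *38*, 729–740.

Lamont, A. (n.d.). "Optimality Theory with lexical insertion is not computable".

Lombardi, L. (1999). "Positional faithfulness and voicing assimilation in Optimality Theory". *Natural Language and Linguistic Theory*, *17*, 267–302.

Magri, G. (2011). "An online model of the acquisition of phonotactics within Optimality Theory". In *Proceedings of the 33rd Annual Conference of the Cognitive Science Society*.

Magri, G. (2013a). "The complexity of learning in Optimality Theory and its implications for the acquisition of phonotactics". *Linguistic Inquiry*, *44*, 433–468.

Magri, G. (2013b). "The error-driven ranking model of the early stage of the acquisition of phonotactics: An initial result on restrictiveness". Rutgers Optimality Archive.

Magri, G. (2018). "Idempotency in Optimality Theory". *Journal of Linguistics*, *54*, 139–187.

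Magri, G., & Kager, R. (2015). "How to choose successful losers in error-driven phonotactic learning". In *Proceedings of the 14th Meeting on the Mathematics of Language* (pp. 126–138).

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Parikh, R. (1966). "On context-free languages". *Journal of the ACM*, *13*, 570–581.

Prince, A., & Smolensky, P. (2004). *Optimality Theory: Constraint Interaction in Generative Grammar*. Blackwell.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Tesar, B., & Smolensky, P. (1998). "Learnability in Optimality Theory". *Linguistic Inquiry*, *29*, 229–268.
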